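# The Price of Privacy in Max–Min Fair Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much $N$ agents must reveal to one another in order to learn a max-min fair allocation of $N$ arms. Leakage is the mutual information between one agent's reward distributions and everything the other agents observe, under the worst prior. Regret of order $Nf(T)\log T$ is achievable for every diverging $f$ while revealing only the final allocation, which leaks at most $\log N$ bits. The factor $f$ cannot be removed: regret $O(\log T)$ is achievable, but only with unbounded leakage. For worst-case regret $T^\alpha$ with $1/(2-2^{-K})<\alpha<1/(2-2^{1-K})$, the least leakage is $(N-1)\log K+\Theta(\log N)$. For regret $\sqrt T\,\mathrm{polylog}\,T$ it is $(N-1)\log\log\log T+\Theta(\log N)$. The lower bounds hold even with a trusted planner. The matching protocol runs in polynomial time, communicates only through collisions, and protects each agent against all the others together, with no computational assumption.

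## 1 Introduction

Users who share wireless channels or servers often learn what each resource is worth only by trying it. They may want a fair allocation and still want to keep their valuations from one another. Max-min fair multi-agent bandits model this situation. Agents who choose the same arm collide and earn nothing, collisions are the only signal between agents, and the aim is to maximize the mean reward of the worst-off agent.

Leshem [1] gave a protocol for this problem in which no agent transmits samples or estimates. Its regret bound is $O(N^3f(\log T)\log T)$, with $f$ diverging arbitrarily slowly. The main open question of [1] is whether exactly logarithmic regret is possible without sharing rewards.

Privacy in [1] is operational: it restricts what is sent, but not what can be inferred. In that protocol all agents know a bisection bracket that shrinks to the mean reward of the worst-off agent. Some inference is unavoidable in any protocol. An agent can try an arm only while the others leave it vacant, and she needs it for longer when it is nearly her best. The others therefore learn about her from their own actions.

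We ask how many bits an agent must reveal for a given regret guarantee. We answer this for the usual instance-wise, worst-case and gap-dependent guarantees. In particular, the slowly diverging factor in the bounds of [1, 3] is exactly what bounded leakage costs.

### 1.1 Prior work on fair and private bandit learning

Max-min fair multi-player bandits were introduced by Bistritz, Baharav, Leshem and Bambos [2, 3]. For the sum of rewards, collisions have been used to transmit estimates [4], and a leader who collects the estimates can eliminate agent–arm pairs [5]. These papers do not bound what agents learn about each other. Differentially private bandits [6, 7] protect a single reward sample. That guarantee allows the means to be learned, and the means are what we protect.

Three lines of work are close to our lower bounds.

- Guo et al. [8] recover the gaps from the actions of successive elimination and UCB. They also observe that explore-then-commit hides the gaps. Their estimators are tied to particular algorithms.
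- Huang et al. [9] show that near-minimax regret requires a number of bits about the instance that is linear in the number of arms. We show that the number of bits per arm diverges, and we find its rate and leading constant.
- List replicability [10] counts the action sequences that occur on one instance. Leakage concerns those that occur as the instance varies.

The exponents $1/(2-2^{-K})$ and the corresponding schedules come from batched bandits [11, 12]. Our lower bounds place no restriction on adaptivity.

We borrow several tools. Randomly shifted rounding comes from replicable learning [13, 14]. Our secure evaluation is the protocol of Goldreich, Micali and Wigderson [15] with Beaver's randomization [16]. Kilian [17] showed that gates resembling AND suffice for secure two-party computation, and we give a direct two-slot construction for collisions. Our last matching step is non-bossy in the sense of [18]. The changes of measure follow [19, 20].

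### 1.2 Contributions and limitations

Logarithms are in base 2 unless written $\ln$. Put
$$\alpha_K=\frac1{2-2^{-K}},\qquad\text{so that}\qquad \alpha_0=1,\quad \alpha_1=\tfrac23,\quad \alpha_2=\tfrac47,\ \dots$$
Theorem 4.1 gives the following values, where $\Delta$ is the max-min gap.

| Regret guarantee | Least leakage per agent, in bits |
|---|---|
| $f(T)\log T$ on each instance, $f\to\infty$ slowly | $\log N-o(1)$ |
| $O(\log T)$ on each instance | diverges, arbitrarily slowly |
| $T^\alpha$ in the worst case, $\alpha_K<\alpha<\alpha_{K-1}$ | $(N-1)\log K+\Theta(\log N)$ |
| $\sqrt T\,\mathrm{polylog}\,T$ in the worst case | $(N-1)\log\log\log T+\Theta(\log N)$ |
| $\mathrm{polylog}(T)/\Delta$, uniformly over instances | $(N-1+o(1))\log\log T$ |

Secure computation alone does not give these bounds, since it hides messages and leaves the actions visible. The main step is an elimination rule under which the actions reveal only $N-1$ freely varying stopping times about an agent, for all agents simultaneously (Lemma 4.4). The lower bounds show that $N-1$ such times are visible under every protocol.

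As in [1], agents follow the protocol, although here they may pool their observations. Unlike [1], we assume that the horizon and the reward range are known. The regret is linear in $N$ in the first row of the table. In the other rows it is polynomial in $N$, and we have not optimized the degree.

## 2 The max-min fair bandit problem and its leakage

There are $N\ge2$ agents, $N$ arms and $T$ slots. An *edge* $e=(n,m)$ is owned by agent $n$. It has a reward distribution $\nu_e$ on $[0,1]$ with mean $R_e$. We write $\nu_n$ for the distributions of agent $n$ and $\nu_{-n}$ for the rest.

In each slot an agent pulls an arm or, as in [1], stays silent. If she pulls an arm, she learns whether she collided. If she did not collide, she also receives an independent reward sample. A silent agent observes nothing. Agents have private coins and know their own indices. The ordering phase of [1] supplies such indices without using reward values.

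An *assignment* is a permutation $\pi$, which we also view as a set of edges. Its value is $\rho(\pi)=\min_nR_{n,\pi(n)}$, and $\rho^*=\max_\pi\rho(\pi)$. The gap $\Delta$ is the least positive value of $\rho^*-\rho(\pi)$, or $1$ if there is none. A slot costs $\rho^*-\rho(\pi)$ if the agents play an assignment $\pi$, and it costs $\rho^*$ otherwise. The regret $\mathrm{Reg}_\nu(t)$ is the expected cost of the first $t$ slots.

**Definition 2.1.** Let $V_{-n}$ consist of the coins, actions and observations of all agents other than $n$. The *leakage* of a protocol is
$$\mathcal L=\max_n\ \sup_{\nu_{-n}}\ \sup_{P}\ I(\nu_n;V_{-n}),$$
where $\nu_{-n}$ is fixed and $\nu_n$ is drawn from a finitely supported prior $P$.

This also controls groups. If the agents' distributions are independent under the prior, the chain rule shows that a coalition learns at most $d\mathcal L$ bits about any $d$ outsiders.

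We write $H$ for entropy and $h$ for the binary entropy function.

## 3 Learning a max-min optimal allocation privately

The algorithm has $K$ epochs and precisions $\delta_0=1,\delta_1,\dots,\delta_K$, with $\delta_k\le\delta_{k-1}/2$. Set
$$D=4N^5,\qquad \ell_k=\big\lceil2\delta_k^{-2}\ln(2N^4K^2T)\big\rceil,\qquad B=\lceil\log(1/\delta_K)\rceil+1 .$$
A *menu* $F$ is a nonempty union of assignments. We write $F(n)$ for the set of arms that $F$ offers to agent $n$.

**Algorithm 1.**

1. Let $F_0$ contain all edges.
2. For $k=1,\dots,K$, explore $F_{k-1}$. Then run a matching phase, which announces a menu $F_k\subseteq F_{k-1}$.
3. The menu $F_K$ is a single assignment. Exploit it.

The run is cut off after slot $T$. In the analysis we let all $K$ epochs finish, which can only increase regret and leakage.

### 3.1 Exploration phase

A fixed rule covers $F_{k-1}$ by at most $N^2$ of its assignments. For $F_0$ it uses the $N$ cyclic shifts. Each of these assignments is played $\ell_k$ times. The owner of an edge $e\in F_{k-1}$ averages her first $\ell_k$ samples of $e$ from this phase. She divides the average by $\delta_k$ and rounds to the nearest integer $z_k(e)$. All other samples are discarded.

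We may regard a block of $\ell_k$ samples as drawn in advance for every pair $(e,k)$. Then $z_k(e)$ is defined whether or not it is used.

**Lemma 3.1 (Estimation error).** Let $G$ be the event that $|z_k(e)-R_e/\delta_k|<1$ for all $e$ and $k$. Then $\mathbb P(G^c)\le1/(N^2KT)$.

*Proof.* By Hoeffding's inequality, an average errs by $\delta_k/2$ or more with probability at most $2\exp(-\ell_k\delta_k^2/2)\le 1/(N^4K^2T)$. There are $N^2K$ averages. ∎

### 3.2 Matching phase

We first describe the phase as a planner would run it. Section 3.3 removes the planner.

**Levels.** In an epoch $k<K$, agent 1 announces a fresh uniform $u_k\in\{0,\dots,D-1\}$. Let $J_k\ge0$ be the least integer such that every $z_k(e)$ with $e\in F_{k-1}$ is at distance at least 2 from the grid $u_k+J_k+D\mathbb Z$. The *level* of $e\in F_{k-1}$ is
$$q_k(e)=\big\lfloor (z_k(e)-u_k-J_k)/D\big\rfloor .$$

**Lemma 3.2 (Levels).** We have $H(J_k)\le(3N^2/D)\log(3D)$. Moreover, on $G$ the following hold for all $e,e'\in F_{k-1}$.

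1. $q_k(e)=Q_k(R_e)$, where $Q_k(x)=\lfloor(x/\delta_k-u_k-J_k)/D\rfloor$ is nondecreasing.
2. The levels of $e$ and $e'$ are equal if $|R_e-R_{e'}|\le2\delta_k$, and different if $|R_e-R_{e'}|\ge D\delta_k$.

*Proof.* At most $3N^2$ residues modulo $D$ are forbidden as offsets, and they are independent of $u_k$. Hence $J_k\le3N^2$ and $\mathbb P(J_k\ne0)\le p:=3N^2/D\le1/2$. So $H(J_k)\le h(p)+p\log(3N^2)\le p\log(3D)$.

On $G$, the number $R_e/\delta_k$ lies in the same grid cell as $z_k(e)$, at distance more than 1 from the grid. Both statements follow. ∎

**Elimination.** It would be natural to keep all assignments whose lowest level is maximal. But suppose that agent $n$ is worst off, and another agent has an edge whose mean is just below hers. The epoch in which that edge disappears would reveal one more number about $n$. The following rule avoids this.

The planner keeps a secret set $U_k$ of *active* agents, with $U_0=[N]$. Consider an epoch $k<K$ and write $U=U_{k-1}$. An edge is active if its owner is in $U$. If $U$ is empty, nothing changes. Otherwise let
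$$\tau_k=\max_{\pi\subseteq F_{k-1}}\ \min_{i\in U}q_k(i,\pi(i)),$$
and let $\bar F_k$ be the union of the maximizing assignments. For $j\in U$ and $m\in F_{k-1}(j)$, put
$$b_j(m)=\max_{\pi\subseteq F_{k-1},\ \pi(j)=m}\ \ \min_{i\in U\setminus\{j\}}q_k(i,\pi(i)),\qquad \beta_j=\min_{m\in\bar F_k(j)}b_j(m),\tag{1}$$
with $\min\emptyset=\infty$. We always have $\beta_j\ge\tau_k$. Agent $j$ is a *sole bottleneck* if $\beta_j>\tau_k$.

- **If there is no sole bottleneck,** set $F_k=\bar F_k$ and $U_k=\{i\in U:|F_k(i)|\ge2\}$.
- **If $j$ is a sole bottleneck,** let $F_k$ be the union of those maximizing assignments in which every active edge not owned by $j$ has level above $\tau_k$. Set $U_k=\{j\}$.

**Lemma 3.3 (Sole bottleneck).** If $j$ is a sole bottleneck, then all her edges in $\bar F_k$ have level $\tau_k$, and $F_k(j)=\bar F_k(j)$. No other agent is a sole bottleneck.

*Proof.* Let $m\in\bar F_k(j)$, so that $q_k(j,m)\ge\tau_k$. Since $b_j(m)>\tau_k$, some assignment in $F_{k-1}$ gives $m$ to $j$ and has all its other active edges above $\tau_k$. Maximality of $\tau_k$ forces $q_k(j,m)=\tau_k$, and this assignment lies in $F_k$. It also gives every other active agent an edge of $\bar F_k$ above $\tau_k$. By the first claim, none of those agents is a sole bottleneck. ∎

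Once $j$ is a sole bottleneck, the active set remains $\{j\}$, because $\beta_j=\infty$ from then on.

**The last epoch.** The menu $F_K$ is the assignment $\pi\subseteq F_{K-1}$ that minimizes
$$\sum_i(N+1)^{-z_K(i,\pi(i))},\tag{2}$$
with ties broken lexicographically. A minimizer of (2) maximizes $\min_iz_K(i,\pi(i))$.

Every step of the phase reduces to polynomially many bipartite matching problems. For (2), the sums are expansions in base $N+1$, so the values $z_K(e)$ may be replaced by their ranks. Thus $F_k$ is computed from the rounded estimates and shifts of epochs $1,\dots,k$ by a Boolean circuit of size $(NKB)^{O(1)}$. Its only output is $F_k$.

### 3.3 Implementing the matching phase

**Lemma 3.4 (Secure evaluation by collisions).** Consider a circuit of size $S$ in which each input bit is held by one agent. All agents can learn its output in $O(N^3S)$ expected slots. For every $n$, the joint view of the other agents has a law that depends only on their inputs, the output and $\nu_{-n}$.

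*Proof.* Agents not named in a step stay silent. To send a bit from $i$ to $j$, agent $j$ pulls a fixed arm, and $i$ pulls that arm exactly when the bit is 1.

*Correlated bits.* Label two arms 0 and 1. Agent $i$ draws uniform bits $p,v$, and agent $j$ draws uniform bits $p',v'$. An *attempt* takes two slots $t=0,1$. Agent $i$ pulls arm $v\oplus tp$ in slot $t$. Agent $j$ pulls arm $v'\oplus1$ in slot $p'$ and is silent in the other slot. No collision occurs exactly when
$$v\oplus v'=pp' .\tag{3}$$
This has probability $1/2$. Agent $i$ tells everyone whether a collision occurred. If one did, the attempt is repeated with fresh bits.

After a success, the four bits are uniform subject to (3). Hence $p$ is uniform given $(p',v')$, and $p'$ is uniform given $(p,v)$.

*Products.* Suppose $i$ holds a bit $x$ and $j$ holds a bit $y$. They generate fresh bits satisfying (3). Then they exchange $d=x\oplus p$ and $d'=y\oplus p'$. Agent $i$ keeps $pd'\oplus v$, and agent $j$ keeps $dy\oplus v'$. These two bits sum to $xy$ modulo 2.

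*Circuits.* Each wire is held as $N$ shares, one per agent, that sum to its value modulo 2. The owner of an input sends a uniform share to every other agent and keeps the remaining share. XOR and NOT gates are computed locally. For an AND gate, expand $(\bigoplus_ix_i)(\bigoplus_jy_j)$ and apply the product step to each term with $i\ne j$. This takes $O(N^3)$ expected slots. Finally, the shares of the outputs are sent to everyone.

*Privacy.* Fix all inputs. Before the output shares are sent, agent $n$ affects the others in three ways:

- through outcomes of attempts, which depend only on fresh coins;
- through input shares, which are uniform;
- through bits $d$ or $d'$, each masked by a bit that is uniform given the others' view so far and the value being masked.

The law of this part of the view therefore does not depend on her input. Her output shares are determined by the output and the others' shares. Any rewards that the others receive along the way are independent draws from $\nu_{-n}$. ∎

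Each matching phase applies Lemma 3.4 to the circuit for $F_k$. All matching phases together take $(NKB)^{O(1)}$ expected slots.

### 3.4 Exploitation

After epoch $K$, every agent pulls her arm in $F_K$ until the horizon.

## 4 Regret and leakage analysis

Given a regret requirement at horizon $T$, let $\mathcal L^*$ be the infimum of $\mathcal L$ over protocols that meet it on all instances.

**Theorem 4.1 (The price of privacy).** There are absolute constants $C$ and $c_0$ such that the following hold for every fixed $N\ge2$ as $T\to\infty$.

**(a) Logarithmic regret.** Let $f(T)\to\infty$.

1. Some protocol has $\mathcal L\le\log N$ and $\mathrm{Reg}_\nu(T)\le(1+o(1))Nf(T)\ln T$ for each $\nu$. Regret $o(T)$ for each $\nu$ already forces $\mathcal L\ge\log N-o(1)$.
2. Every protocol with $\mathrm{Reg}_\nu(T)=O_\nu(\log T)$ for each $\nu$ has $\mathcal L\to\infty$.
3. Some protocol has $\mathrm{Reg}_\nu(T)=O_\nu(\log T)$ for each $\nu$, and $\mathcal L\le f(T)$ for all large $T$.

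**(b) Polynomial regret.** Let $K\ge1$ and $\alpha_K<\alpha<\alpha_{K-1}$. For the requirement $\mathrm{Reg}_\nu(T)\le T^\alpha$,
$$\log N-o(1)\ \le\ \mathcal L^*-(N-1)\log K\ \le\ 4\log N+C .$$
If $K=1$ or $N=2$, then $\mathcal L^*\to\log(NK^{N-1})$.

**(c) Square-root regret.** Let $c\ge2$. For the requirement $\mathrm{Reg}_\nu(T)\le\sqrt T\log^cT$,
$$\log N-o(1)\ \le\ \mathcal L^*-(N-1)\log\log\log T\ \le\ 4\log N+C .$$

**(d) Gap-dependent regret.** Let $c\ge c_0$. For the requirement $\mathrm{Reg}_\nu(T)\le(\log^cT)/\Delta$,
$$\mathcal L^*=(N-1+o(1))\log\log T .$$

For example, under any leakage budget in $[\log N,\ \log N+N-1)$ the best worst-case regret is $T^{2/3+o(1)}$. For two agents and a budget of $L\ge1$ bits it is $T^{\alpha_K+o(1)}$, where $K=\lfloor2^{L-1}\rfloor$.

This section proves the upper bounds, and Section 5 proves the lower bounds.

### 4.1 Regret computation

**Lemma 4.2 (Quality of the menus).** On $G$, every menu $F_k$ with $k<K$ contains an optimal assignment, and all its assignments have value at least $\rho^*-D\delta_k$. The assignment $F_K$ has value at least $\rho^*-2\delta_K$.

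*Proof.* Write $\rho_U(\pi)=\min_{i\in U}R_{i,\pi(i)}$. We first show that for each $k<K$ there is a constant $\kappa_k\le\infty$ with
$$\rho(\pi)=\min\{\kappa_k,\rho_{U_k}(\pi)\}\qquad\text{for all }\pi\subseteq F_k.\tag{4}$$
Take $\kappa_0=\infty$. In an epoch with no sole bottleneck, each agent who leaves the active set has a single arm, so her mean can be absorbed into the constant. If $j$ is a sole bottleneck, her edges in $F_k$ have lower level than all other active edges of $F_k$. By Lemma 3.2 they also have lower mean. So $\rho_{U_{k-1}}=\rho_{\{j\}}$ on the assignments of $F_k$. This proves (4).

Now suppose that $F_{k-1}$ contains an optimal assignment, and write $U=U_{k-1}$. If $U$ is empty, (4) shows that all assignments in $F_k=F_{k-1}$ are optimal.

Otherwise, let $\pi\subseteq F_{k-1}$ maximize $\rho_U$. By (4), $\pi$ is optimal. The lowest active level of an assignment $\sigma$ is $Q_k(\rho_U(\sigma))$, so $\pi\subseteq\bar F_k$. If there is no sole bottleneck, then $\pi\subseteq F_k$. If $j$ is a sole bottleneck, Lemma 3.3 gives $\pi'\subseteq F_k$ with $\pi'(j)=\pi(j)$. Then $\rho_U(\pi')=R_{j,\pi(j)}\ge\rho_U(\pi)$, so $\pi'$ is optimal.

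Every $\sigma\subseteq F_k$ has lowest active level $\tau_k$, as does $\pi$. Hence $\rho_U(\sigma)\ge\rho_U(\pi)-D\delta_k$, and (4) gives $\rho(\sigma)\ge\rho^*-D\delta_k$.

Finally, $F_K$ maximizes the least $z_K$-value over a menu that contains an optimal assignment. On $G$ it loses at most $2\delta_K$. ∎

A suboptimal assignment costs at least $\Delta$, and the event $G^c$ contributes at most 1 to the regret. Summing over the phases gives the next bound.

**Lemma 4.3 (Regret).** Algorithm 1 satisfies
$$\mathrm{Reg}_\nu(T)\le N\ell_1+N^2D\sum_{k=2}^K\ell_k\delta_{k-1}\mathbf 1\{\Delta\le D\delta_{k-1}\}+2T\delta_K\mathbf 1\{\Delta\le2\delta_K\}+(NKB)^{O(1)} .$$

### 4.2 Leakage computation

Fix an agent $n$ and fix $\nu_{-n}$. An edge is *foreign* if $n$ does not own it. Let $\Omega$ consist of the foreign sample blocks and the shifts $u_k$. It is independent of $\nu_n$. Write $\mathbf F=(F_1,\dots,F_K)$.

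Call an epoch $k<K$ *critical* if some two foreign means differ by an amount in $(2\delta_k,D\delta_k)$. This depends only on $\nu_{-n}$. We claim that
$$\#\{\text{critical epochs}\}\le N^2\log(DN^2).\tag{5}$$
Sort the foreign means. There are fewer than $N^2$ spacings between consecutive ones. In a critical epoch some spacing lies in $(2\delta_k/N^2,D\delta_k)$. Since the precision at least halves in each epoch, a given spacing does so for at most $\log(DN^2)$ values of $k$. This proves (5).

**Lemma 4.4 (Counting menu sequences).** Fix $\Omega$ and the values $J_k$ of the critical epochs. Over all $\nu_n$ and all runs in $G$ consistent with these data, $\mathbf F$ takes at most $3N^4K^{N-1}$ values.

*Proof.* Consider an observer who knows the fixed data and $\nu_{-n}$. In each epoch $k<K$ he can compare the levels of any two foreign edges of $F_{k-1}$. He uses Lemma 3.2(1) in critical epochs. In the other epochs he uses Lemma 3.2(2) and monotonicity.

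Let $A_k=F_k(n)$, and call $(A_1,\dots,A_K)$ the *chain* of agent $n$. It is specified by her final arm and the epoch in which each other arm is dropped. So there are at most $NK^{N-1}$ chains. The observer can make three deductions.

**(R1)** $F_{K-1}$ and $A_K$ determine $F_K$. Indeed, once the arm of $n$ is fixed, her term in (2) is constant.

**(R2)** If $k<K$ and $n\notin U_{k-1}$, then $(F_{k-1},U_{k-1})$ determines $(F_k,U_k)$. The rule only compares levels of active edges, and these are all foreign.

**(R3)** Suppose that $k<K$, that $n\in U_{k-1}$, and that there is no sole bottleneck. Then $(F_{k-1},U_{k-1},A_k)$ determines $(F_k,U_k)$. Here $A_k=\bar F_k(n)$ and
$$\tau_k=\beta_n=\min_{m\in A_k}b_n(m).$$
By (1), this is the level of a foreign edge that the observer can identify. The menu $F_k$ is the union of the assignments in $F_{k-1}$ that give $n$ an arm of $A_k$ and whose active foreign edges have at least this level.

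Let $s<K$ be the first epoch that has a sole bottleneck and satisfies $n\in U_{s-1}$. If $s$ exists, all earlier epochs fall under (R3). There are three cases.

*Case 1: there is no such $s$.* By (R1)–(R3), the chain determines $\mathbf F$.

*Case 2: the sole bottleneck in epoch $s$ is $n$.* Let $Y$ be the set of all foreign edges $e$ with $Q_s(R_e)>\tau_s$. It consists of the foreign edges whose means exceed some threshold. So it has at most $N(N-1)+1\le N^2-1$ possible values.

We show that the chain and $Y$ determine $\mathbf F$, even though the observer is not told $s$. In each epoch $k<K$ he lets $\tilde U$ be the set of agents with at least two arms in $F_{k-1}$. For $k\le s$ this set is $U_{k-1}$. He computes $\tilde\beta=\min_{m\in A_k}b_n(m)$ from (1), with $\tilde U$ in place of $U$. He then forms the union of the assignments in $F_{k-1}$ that satisfy two conditions:

- agent $n$ gets an arm of $A_k$;
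- each foreign edge with owner in $\tilde U$ lies in $Y$ or has level at least $\tilde\beta$.

We check that this union is $F_k$.

For $k<s$ we have $\tilde\beta=\tau_k$. Take an edge $e_0\in F_s$ owned by $n$. It has level $\tau_s$ in epoch $s$, so $R_e>R_{e_0}$ for all $e\in Y$. It is also active in epoch $k$ and lies in $F_k$, so $Q_k(R_{e_0})\ge\tau_k$. Hence every edge of $Y\cap F_{k-1}$ already has level at least $\tilde\beta$, and the construction is that of (R3).

For $k=s$, Lemma 3.3 gives $A_s=\bar F_s(n)$, so $\tilde\beta=\beta_n>\tau_s$. The second condition then says exactly that the active foreign edges have level above $\tau_s$. This gives $F_s$.

For $k>s$ the active set is $\{n\}$. So $F_k$ is the union of the assignments that satisfy the first condition. The second condition holds automatically, because $\tilde U\subseteq U_{s-1}$ and all foreign edges of $F_s$ with owner in $U_{s-1}$ lie in $Y$.

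The last epoch follows from (R1). Cases 1 and 2 together give at most $N^2\cdot NK^{N-1}$ sequences.

*Case 3: the sole bottleneck in epoch $s$ is some $j\ne n$.* Let $e_0\in F_s$ be an edge of $j$, so that it has level $\tau_s$. Tell the observer $s$, $e_0$, the sets $A_1,\dots,A_s$, and the final arm $m$ of agent $n$.

He obtains $(F_{s-1},U_{s-1})$ from (R3). The menu $F_s$ is the union of the assignments in $F_{s-1}$ in which $n$ gets an arm of $A_s$, the edge of $j$ has level at least $q_s(e_0)$, and the other active foreign edges have level above $q_s(e_0)$. Also $U_s=\{j\}$. Then (R2) and (R1) give the rest of $\mathbf F$.

It remains to count these descriptions. Agent $n$ was still active in epoch $s$, so $A_{s-1}$ contains an arm $m'\ne m$. There are at most $K$ choices of $s$, at most $N^2$ of $e_0$, and at most $N^2$ of $(m,m')$. The arm $m$ belongs to all of $A_1,\dots,A_s$. For $m'$ it suffices to say whether it belongs to $A_s$. Each of the other $N-2$ arms is dropped in one of the epochs $1,\dots,s$ or in none of them, which gives $s+1\le K$ options. The total is at most $2N^4K^{N-1}$.

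Adding the three cases proves the lemma. ∎

**Lemma 4.5 (Leakage).** For every choice of precisions, Algorithm 1 has
$$\mathcal L\le(N-1)\log K+4\log N+C,$$
where $C$ is an absolute constant. If $K=1$ or $N=2$, then $\mathcal L\le\log(NK^{N-1})$.

*Proof.* Outside the matching phases there are no collisions, and the menus determine the actions. Together with Lemma 3.4, this shows that $V_{-n}$ can be sampled from $(\Omega,\mathbf F)$ and $\nu_{-n}$ without knowing $\nu_n$. Hence
$$I(\nu_n;V_{-n})\le I(\nu_n;\Omega,\mathbf F)=I(\nu_n;\mathbf F\mid\Omega)\le H(\mathbf F\mid\Omega).$$
There are at most $2^{N^2K}$ menu sequences in all. Condition on whether $G$ holds and on the critical $J_k$. Lemma 4.4 then gives
$$H(\mathbf F\mid\Omega)\le1+\sum_{k\text{ critical}}H(J_k)+\log(3N^4K^{N-1})+N^2K\,\mathbb P(G^c).$$
The last term is at most 1 by Lemma 3.1. By (5) and Lemma 3.2, the sum is at most $\frac3{4N}\log(4N^7)\log(12N^5)$, which is bounded by an absolute constant.

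If $K=1$, then (R1), which does not need $G$, leaves at most $N$ values of $\mathbf F$ given $\Omega$. If $N=2$, a menu is determined by the arms it offers to $n$, so there are at most $2K$ sequences. ∎

### 4.3 Concrete schedules

We now obtain the upper bounds of Theorem 4.1 from Lemmas 4.3 and 4.5.

**One epoch.** Take $K=1$ and $\delta_1=\sqrt{2/f(T)}$. Once $f(T)>8/\Delta^2$, the regret is at most
$$N\ell_1+(N\log f(T))^{O(1)}=(1+o(1))Nf(T)\ln T,$$
and $\mathcal L\le\log N$. This proves the upper bound in (a1). The others' view can be simulated exactly from their own data and the arm that agent $n$ receives.

**Geometric schedule.** Take $\delta_k=2^{-k}$ and $K\le\lceil\log T\rceil$. Then $\ell_k\delta_{k-1}=O_N(2^k\log T)$, and only epochs with $2^{k-1}\le D/\Delta$ contribute to the sum in Lemma 4.3. Thus
$$\mathrm{Reg}_\nu(T)\le O_N\!\Big(\frac{\log T}\Delta\Big)+2^{1-K}T\,\mathbf 1\{\Delta\le2^{1-K}\}+(NK)^{O(1)} .$$
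For (d), take $K=\lceil\log T\rceil$. For (a3), let $K\to\infty$ with $K\le\log\log T$, slowly enough that Lemma 4.5 gives $\mathcal L\le f(T)$ for large $T$. On each fixed instance the middle term eventually vanishes.

**Minimax schedule.** Let $2^K\le\frac12\log T$. Put $r=T^{\alpha_K}$ and $\delta_k=r^{-(1-2^{-k})}$. Then $\delta_k\le\delta_{k-1}/2$ and $\delta_{k-1}/\delta_k^2=T\delta_K=r$. Hence, on all instances,
$$\mathrm{Reg}_\nu(T)\le O\big(N^7K\,T^{\alpha_K}\log(NT)\big)+(N\log T)^{O(1)} .$$
A fixed $K$ gives (b). For (c), take $K=\lfloor\log\log T\rfloor-1$. Since $\alpha_K\le\frac12+2^{-K-1}$, we have $T^{\alpha_K}\le4\sqrt T$. The regret is then at most $\sqrt T\log^2T$ for large $T$.

## 5 Lower bounds on leakage

This section uses only the actions of the other agents. It therefore also applies to protocols with shared randomness or with a trusted planner who sees all samples.

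Fix any agent $n$, and give the others any distributions with means at least $3/4$. Give agent $n$ Bernoulli rewards with means $x\in[1/4,3/4]^N$. Then $\rho(\pi)=x_{\pi(n)}$. Put $\Delta_m=\max_ix_i-x_m$.

We use Fano's inequality in the following form. If a uniform choice among $S$ instances can be identified from $V_{-n}$ with error probability at most $p\le1/2$, then $\mathcal L\ge(1-p)\log S-h(p)$.

We write $\mathrm{kl}$ for the Bernoulli relative entropy in nats. For $y,y'\in[1/4,3/4]$ it satisfies $\mathrm{kl}(y,y')\le6(y-y')^2$.

### 5.1 Vacant arms

Let $W_m(t)$ be the number of slots up to $t$ in which no agent other than $n$ pulls arm $m$. It is a function of $V_{-n}$. There are only $N-1$ other agents, so $\sum_mW_m(t)\ge t$.

In a slot counted by $W_m$, either agent $n$ pulls $m$, or $m$ is unused and no assignment is played. In both cases the slot costs at least $\Delta_m$. Markov's inequality gives
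$$\mathbb P_x(W_m(t)>w)\le\frac{\mathrm{Reg}_x(t)}{\Delta_mw}.\tag{6}$$

**Lemma 5.1 (A nearly best arm is often vacant).** Let $\max_ix_i=1/2$, $\Delta_m\le\theta\le1/4$ and $w\le t/2$. Let $x'$ be $x$ with $x_m$ replaced by $1/2+\theta$, and let $E=\{W_m(t)\le w\}$. Then
$$\mathbb P_{x'}(E)\le\frac{2\,\mathrm{Reg}_{x'}(t)}{\theta t},\qquad \mathrm{kl}\big(\mathbb P_x(E),\mathbb P_{x'}(E)\big)\le24w\theta^2 .$$
Consequently,
$$\mathbb P_x(E)\le4\theta\sqrt w+\frac{2\,\mathrm{Reg}_{x'}(t)}{\theta t}.\tag{7}$$

*Proof.* Under $x'$, a slot in which another agent pulls $m$ costs at least $\theta$. On $E$ there are at least $t/2$ such slots. This gives the first bound.

Agent $n$ obtains a sample of arm $m$ only in a slot counted by $W_m$. Draw the successive samples of every edge in advance. Then $E$ is determined by the coins, the samples of the other edges, and the first $\lfloor w\rfloor$ samples of $(n,m)$. Since $|x_m-x'_m|\le2\theta$, data processing gives the second bound. Pinsker's inequality gives (7). ∎

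### 5.2 Logarithmic regret

For the lower bound in (a1), give one arm mean $1/2$ and the others mean $1/4$. If the regret is $o(T)$, then by (6) the best arm maximizes $W_m(T)$ with probability tending to one. Hence $\mathcal L\ge\log N-o(1)$.

For (a2), suppose that $\mathrm{Reg}_x(T)\le C_x\ln T$ for each $x$ and all large $T$. Fix an integer $S$. For $k=1,\dots,S$ define instances
$$x^k=(\tfrac12,\ \tfrac12-\theta_k,\ \tfrac14,\dots,\tfrac14)$$
and constants $\gamma_k$ inductively. Start with $\theta_1=1/4$ and $\gamma_0=0$. Choose $\gamma_k>\max\{\gamma_{k-1},8C_{x^k}\}$. Then choose $\theta_{k+1}\in(0,\theta_k)$ with $24\gamma_k\theta_{k+1}^2\le1/8$. None of these choices depends on $T$.

By (6), $\mathbb P_{x^k}(W_2(T)>\gamma_k\ln T)\le1/8$. For $k\ge2$, apply Lemma 5.1 with $m=2$, $t=T$, $\theta=\theta_k$ and $w=\gamma_{k-1}\ln T$. It gives $\mathbb P_{x'}(E)=O(\ln T/T)$. Since $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$, we get
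$$\mathbb P_{x^k}(E)\,(1-o(1))\ln T\le\tfrac18\ln T+\ln2 .$$
So comparing $W_2(T)$ with the thresholds $\gamma_k\ln T$ identifies $k$ with error probability at most $1/4+o(1)$. Thus $\liminf\mathcal L\ge\frac34\log S-1$. Since $S$ is arbitrary, $\mathcal L\to\infty$.

### 5.3 Worst-case regret

**Lemma 5.2.** Suppose that $\mathrm{Reg}_x(T)\le r$ for all $x$, where $r\ge1$. Let $0<\varepsilon\le1/(6N)$ and $a=4r/\varepsilon^2$. If $a^{2-2^{1-K}}\le T/(2N)$, then
$$\mathcal L\ge(1-3N\varepsilon)\log(NK^{N-1})-h(3N\varepsilon).$$

*Proof.* Put $w_k=a^{2-2^{1-k}}$ for $0\le k\le K$, and $\theta_k=\varepsilon/(4\sqrt{w_{k-1}})$ for $k\ge1$. Then $w_k=a\sqrt{w_{k-1}}$, so $r/(\theta_kw_k)=\varepsilon$.

Choose one arm to have mean $1/2$. Give every other arm $m$ the mean $1/2-\theta_{k_m}$, with $k_m\in[K]$. This defines $NK^{N-1}$ instances.

Let $m$ be a suboptimal arm and $k=k_m$. By (6) and (7),
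$$\mathbb P(W_m(T)>w_k)\le\varepsilon,\qquad \mathbb P(W_m(T)\le w_{k-1})\le\varepsilon+\frac{2\varepsilon w_k}T\le2\varepsilon .$$
So with probability at least $1-3N\varepsilon$, every suboptimal arm has $W_m(T)\in(w_{k_m-1},w_{k_m}]$. The best arm is then vacant in at least $T-(N-1)w_K>w_K$ slots. On this event the counts identify the instance, and Fano's inequality applies. ∎

Take $\varepsilon=1/\log T$. For (b), let $r=T^\alpha$. Then $a^{2-2^{1-K}}=T^{\alpha/\alpha_{K-1}+o(1)}=o(T)$, so the lemma gives $\mathcal L\ge\log(NK^{N-1})-o(1)$.

For (c), let $r=\sqrt T\log^cT$ and $K=\lfloor\log\log T-2\log\log\log T\rfloor$. Since $a\ge\sqrt T$,
$$a^{2-2^{1-K}}\le a^2\,T^{-2^{-K}}\le16\,T(\log T)^{2c+4-\log\log T}=o(T).$$
The lemma applies, and $\log K=\log\log\log T-o(1)$. This proves the lower bound in (c).

### 5.4 Gap-dependent regret

Suppose that $\mathrm{Reg}_x(T)\le g/\Delta$ for all $x$, where $g=\log^cT$. One very small gap now allows a large regret, so the observer reads the counts at several times. Put
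$$\varepsilon=\frac1{\log T},\qquad \lambda=\frac{4g^2}{\varepsilon^6},\qquad K=\Big\lfloor\frac{\log T}{2\log\lambda}\Big\rfloor,\qquad \theta_k=\lambda^{-k}.$$
Arm 1 has mean $1/2$. Each other arm $m$ has mean $1/2-\theta_{k_m}$, with $k_m\in[K]$. For $1\le k<K$ put
$$t_k=\Big\lfloor\frac{\varepsilon^2}{\theta_{k+1}^2}\Big\rfloor\le T,\qquad w_k=\frac g{\varepsilon\theta_k\theta_{k+1}} .$$
These satisfy $w_k/t_k\le2g/(\varepsilon^3\lambda)=\varepsilon^3/(2g)$. The observer declares that $k_m\le k$ exactly when $W_m(t_k)\le w_k$.

*Suppose $k_m\le k$.* Obtain $\tilde x$ from $x$ by increasing every positive gap below $\theta_{k+1}$ to $\theta_{k+1}$. Agent $n$ draws at most one sample per slot. So the laws of the first $t_k$ slots under $x$ and $\tilde x$ have relative entropy at most $6t_k\theta_{k+1}^2\le6\varepsilon^2$, and total variation distance at most $2\varepsilon$. The regret under $\tilde x$ is at most $g/\theta_{k+1}$. By (6), the test errs under $\tilde x$ with probability at most $\varepsilon$. It therefore errs under $x$ with probability at most $3\varepsilon$.

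*Suppose $k_m>k$.* Let $\theta=\varepsilon/\sqrt{w_k}=\theta_{k+1}\sqrt{\varepsilon^3\lambda/g}$. For large $T$ we have $\Delta_m\le\theta\le1/4$. The instance $x'$ of Lemma 5.1 has regret at most $g/\theta$. By (7), the test errs with probability at most
$$4\varepsilon+\frac{2g}{\theta^2t_k}=4\varepsilon+\frac{2gw_k}{\varepsilon^2t_k}\le5\varepsilon .$$

Since $K=\Theta(\log T/\log\log T)$, all tests are correct with probability at least $1-5NK\varepsilon=1-o(1)$. They identify one of $K^{N-1}$ instances, so $\mathcal L\ge(N-1-o(1))\log\log T$. This completes the proof of Theorem 4.1. ∎

## 6 Conclusion

Collisions let agents learn a max-min fair allocation with the same leakage as a trusted planner, up to lower-order terms. What remains visible is how long each arm has to be kept vacant.

For a known reward range, Theorem 4.1(a) answers the open question of [1] under both readings of privacy. If the requirement is that no agent receives another's samples or estimates, logarithmic regret is achievable. This does not need a known horizon, since the protocol of (a3) can be restarted with horizons $2^{2^i}$, in which case the leakage bounds of the runs add up. If the requirement is that the others learn a bounded number of bits, logarithmic regret is impossible. With a known horizon, every rate $\omega(\log T)$ is then achievable while revealing only the final allocation.

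Three questions remain open. The first is the exact additive term in Theorem 4.1(b) for $N\ge3$ and $K\ge2$. The second is the tradeoff with more arms than agents, where leaving an arm vacant can be free. The third is privacy against agents who deviate from the protocol.
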